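# AN INTERIOR POINT ALGORITHM THAT COMPETES WITH THE BEST KERNEL FUNCTION ON EVERY $P_*(\kappa)$-HORIZONTAL LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give one interior point algorithm for the $P_*(\kappa)$-horizontal linear complementarity problem that competes, instance by instance, with every feasible path-following method. It requires $\kappa$ and a well-centered feasible starting point. Suppose that some method reaches a given accuracy from this point in $K$ straight feasible steps, along which the complementarity products differ by a factor of at most $\Gamma$. Then our algorithm needs
$$O\Big(K\,n\min\big\{\sqrt n\,(1+\kappa),\ n^2\sqrt{1+\kappa}\big\}\log\big(2n\Gamma(1+\kappa)\big)\Big)$$
steps. The factor multiplying $K$ does not depend on the accuracy or on the size of the coefficients. Strict complementarity is not assumed, and the bound also holds against rational arcs of any fixed degree. The exponent $1/2$ of $\kappa$ is optimal in the following sense. Unless $\mathrm P=\mathrm{NP}$, no method that stays in a neighborhood of polynomial width and spends polynomial time per step is within a polynomial times $(1+\kappa)^{1/2-\gamma}$ of the best polygonal path, for any fixed $\gamma>0$.

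**Mathematics Subject Classification.** 90C33, 90C51, 90C60.

**Keywords.** Horizontal linear complementarity problem, kernel function, interior point methods, straight line complexity, handicap.

## 1. Introduction

Given $M,N\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the horizontal linear complementarity problem (HLCP) asks for $z=(x,y)\in\mathbb R^{2n}$ with
$$-Mx+Ny=q,\qquad xy=0,\qquad z\ge 0. \tag{1}$$
Put $W=\{(\xi,\eta):-M\xi+N\eta=0\}$. The pair $(M,N)$ is $P_*(\kappa)$, where $\kappa\ge0$, if
$$\sum_{\xi_i\eta_i<0}|\xi_i\eta_i|\le(1+4\kappa)\sum_{\xi_i\eta_i>0}\xi_i\eta_i\qquad\text{for all }(\xi,\eta)\in W. \tag{2}$$

Interior point methods (**IPMs**) for this class go back to Kojima *et al.* [8]. Bai *et al.* [2] derived search directions from eligible kernel functions, and Lesaja and Roos [9] extended their analysis to $P_*(\kappa)$ problems. In 2023, Bouafia and Yassine [3] studied the family
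$$\psi_M(t)=2t^2-2-2\log t+\frac1a\sum_{i=1}^m(t^{-p_i}-1)+\frac{t^{-a}-1}{a},\qquad p_i>0,\quad a=\sum_{i=1}^m p_i .$$
Their final complexity bounds depend on the parameters only through $a$. In their experiments on one problem with $n=20$, the iteration count ranges from 40 to 881 as the parameters change. This raises a question that worst-case bounds cannot answer: how much can be gained on a given instance by choosing the kernel function as well as possible?

For linear optimization, Allamigeon *et al.* [1] answered a question of this type in 2022, building on the layered steps of Vavasis and Ye [15]. Their IPM is within a factor $O(n^{1.5}\log n)$ of the best polygonal path in the wide neighborhood. Dadush *et al.* [4] later sharpened this result.

Two obstacles arise for complementarity problems. First, variables can decrease like the square root of the gap. This slows down first-order methods (Monteiro and Wright [11]), and it has been treated near the solution by Stoer *et al.* [13] and Illés *et al.* [6]. Second, $\kappa$ can be very large. In 2026, E.-Nagy and Végh [5] reduced its effect by rescaling, and Ma *et al.* [10] lowered the worst-case dependence from $1+\kappa$ to $\sqrt{1+\kappa}$. Neither result compares the algorithm with the best path of the instance.

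We address both obstacles. Let $\mu(z)=x^Ty/n$ and
$$\mathcal N(\Gamma)=\big\{z>0:\ -Mx+Ny=q,\ \ \max_i x_iy_i\le\Gamma\min_i x_iy_i\big\}.$$
An *arc of degree $d\ge1$* is a curve $t\mapsto(P_1(t),\dots,P_{2n}(t))/Q(t)$ on $[0,1]$, where the $P_j$ and $Q$ are real polynomials of degree at most $d$ and $Q>0$ on $[0,1]$. Fix $z^0\in\mathcal N(3/2)$ and $0<\epsilon<\mu(z^0)$. A *$(K,d,\Gamma)$-path* is a continuous curve in $\mathcal N(\Gamma)$ that consists of $K$ arcs of degree $d$, starts at $z^0$ and ends at a point with $\mu\le\epsilon$. Write
$$\bar\kappa=1+\kappa,\qquad \omega=\min\{\sqrt n\,\bar\kappa,\ n^2\sqrt{\bar\kappa}\}.$$

Theorem 1 shows that, whenever a $(K,d,\Gamma)$-path exists, our algorithm stops after
$$O\big(K\,d^5\,n\,\omega\log(2n\Gamma\bar\kappa)\big)\quad\text{steps}.$$
The algorithm is not told $K$, $d$ or $\Gamma$, and it moves only on segments and parabolas. For monotone problems, which include convex quadratic optimization, fixed $d$ and polynomial $\Gamma$ give the factor $O(n^{1.5}\log n)$ that [1] obtained for linear optimization and segments. Theorem 2 shows that, unless $\mathrm P=\mathrm{NP}$, the exponent $1/2$ of $\bar\kappa$ cannot be lowered by a method with polynomial time per step in a neighborhood of polynomial width.

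Two ideas are borrowed. Counting iterations by tracking singular values comes from [1]. Controlling the Newton system through a theorem of Rump [12] comes from [10], which achieves a better power of $n$ than our short argument. The new ingredients are a parabolic long step, the hardness construction, and the fact that the exponents $0,\frac12,1$, known in the limit $\mu\to0$, govern every sufficiently long log-linear stretch of the neighborhood.

Section 2 states the algorithm, and Section 3 collects properties of the Newton system. Section 4 analyzes the steps, and Section 5 derives the iteration bound. Section 6 constructs hard test problems. Section 7 concludes.

Products and quotients of vectors are componentwise, $e$ is a vector of ones, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $z_i=x_i$, $z_{n+i}=y_i$ and $s(z)=-\log\mu(z)$. The vector $h_I$ agrees with $h$ on $I$ and is zero elsewhere. Constants in $O(\cdot)$ are absolute.

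## 2. The interior point algorithm for $P_*(\kappa)$-HLCP

For $z>0$ let $W_z=\{(u,v):(xu,yv)\in W\}$. The scaled Newton system is
$$(u,v)\in W_z,\qquad u+v=r. \tag{3}$$
By Lemma 1 below, $\dim W=n$ and (3) has a unique solution $(u(r),v(r))$. Put
$$\theta=10^{-6}/\omega,\qquad \sigma=1/(40n).$$

**Short step.** Given a target $w>0$, put $r=w/(xy)-e$. Starting from $\rho=0$, repeat $\rho\leftarrow r-u(\rho)v(\rho)$ exactly $\lceil\log(300n\bar\kappa)\rceil$ times. Then move along a segment to $\big(x(e+u(\rho)),\,y(e+v(\rho))\big)$. All these linear systems have the same matrix.

**Tableaux.** Add a coordinate with index $0$, and set $z_0=1$. Let
$$V=\{(p_0,\xi,\eta):-M\xi+N\eta=p_0q\},\qquad V_z=\{p/z:p\in V\}.$$
For feasible $z>0$, the space $V_z$ has dimension $n+1$ and contains $e$. We identify $W_z$ with $\{h\in V_z:h_0=0\}$. A *tableau* of $V_z$ is a matrix $T$ whose columns form a basis of $V_z$ and are indexed by a set $F\subset\{0,\dots,2n\}$, such that the rows in $F$ form the identity matrix. Its rows sum to $1$, because $e\in V_z$.

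A tableau with $0\in F$ and $|T_{ij}|\le3n$ can be found in $O(n^3\log 2n)$ operations by the exchange method of [7]. Take an orthonormal basis matrix of $W_z$, and select $n$ rows greedily by their distance from the span of the rows already selected. Their determinant has modulus at least $(2n)^{-n/2}$, while every minor has modulus at most $1$. Express all rows through the selected ones, and exchange a row whenever a coefficient exceeds $2$ in modulus. Each exchange at least doubles the modulus of the determinant, so there are $O(n\log 2n)$ exchanges. Finally append the column $T_{i0}=1-\sum_{j\ne0}T_{ij}$.

**Long step.** Compute such a tableau, and solve (3) with $r=e$. For $1\le i\le n$ let $k_i$ be an integer nearest to $2u_i$, and put $k_{n+i}=2-k_i$ and $k_0=0$. The long step is *available* if all $k_j$ lie in $\{0,1,2\}$ and $|T_{ij}|\le\sigma$ whenever $k_i\ne k_j$. In that case define
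$$h_i(t)=\sum_{j\in F}T_{ij}t^{k_j},\qquad \bar t=\max_{k_i>k_j}\big(|T_{ij}|/\sigma\big)^{1/(k_i-k_j)}\in[0,1], \tag{4}$$
and move along the parabola $z\,h(t)$ from $t=1$ to $t=\bar t$.

```
Input: a P*(κ) pair (M,N); q; κ; a point z⁰ in N(3/2); an accuracy ε > 0.
begin
   z = z⁰;
   while μ(z) > ε do
   begin (outer iteration)
      w = xy;   μ = μ(z);   R = ⌈10/θ⌉;
      for l = 1,...,R do (inner iteration)
         take a short step with target (1 − l/R) w + (l/R)(μ/2) e;
      if the long step is available then take it;
   end (outer iteration)
end.
```

FIGURE 1. The algorithm.

## 3. Properties of the Newton system

**Lemma 1.** *Let $z>0$, not necessarily feasible, satisfy $\max_i x_iy_i\le\Gamma\min_i x_iy_i$. Then (3) has a unique solution, and $\|(u,v)\|^2\le2\Gamma\bar\kappa\|r\|^2$.*

*Proof.* By (2), every $(u,v)\in W_z$ satisfies
$$\sum_{u_iv_i<0}|u_iv_i|\le\Gamma(1+4\kappa)\sum_{u_iv_i>0}u_iv_i. \tag{5}$$
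With $r=u+v$ we have $u_iv_i\le r_i^2/4$. Hence
$$\|(u,v)\|^2=\|r\|^2-2u^Tv\le\big(1+\tfrac12\Gamma(1+4\kappa)\big)\|r\|^2\le2\Gamma\bar\kappa\|r\|^2.$$
So $(u,v)\mapsto u+v$ is injective on $W_z$. Since $\dim W_z\ge n$, it is bijective. □

**Lemma 2.** *Let $z,z'>0$ be feasible, with all products $x_iy_i$ and $x'_iy'_i$ in an interval $[c,\Lambda c]$. Then $z'_j/z_j\le4n\bar\kappa\Lambda$ for all $j$.*

*Proof.* Each product $(x_i-x_i')(y_i-y_i')$ is at most $\Lambda c$. By (2), each is therefore at least $-(1+4\kappa)n\Lambda c$. Thus $x_iy_i'+x_i'y_i\le(2+n+4\kappa n)\Lambda c$. Divide by $x_iy_i\ge c$. □

We use the following result of Rump ([12], Thm. 5.5; see also [10], Thm. 2.10). *Let $B$ be a real square matrix. Suppose that, for every diagonal $S$ with diagonal entries $\pm1$, all real eigenvalues of $SB$ have modulus at most $1$. Then $|B_{i_1i_2}B_{i_2i_3}\cdots B_{i_ki_1}|\le(3+2\sqrt2)^k$ for all $k\ge1$ and all distinct $i_1,\dots,i_k$.*

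**Lemma 3.** *Let $z\in\mathcal N(2)$, and let $H$ be the matrix of $r\mapsto u(r)$. There are numbers $\pi_i\in[1,30\sqrt{\bar\kappa}]$ with $|H_{ij}|\pi_j\le12\pi_i$ for all $i,j$.*

*Proof.* Let $D$ be diagonal with $|D_{ii}|\le1/2$, and let $u=H\rho$ and $v=\rho-u$. Apply Lemma 1 at the point $((I-D)^{-1}x,y)$, with $\Gamma=6$, to the vector $((I-D)u,v)$. This gives
$$\|Du\|\le\|(I-D)u\|\le\sqrt{12\bar\kappa}\,\|\rho-Du\|.$$
Consequently
$$\|\rho\|\le4.5\sqrt{\bar\kappa}\,\|\rho-DH\rho\|. \tag{6}$$

Let $B=H/2+E$ with $\|E\|\le1/(5\sqrt{\bar\kappa})$. If $SB\rho=\lambda\rho$ with real $|\lambda|\ge1$, then (6) with $D=S/(2\lambda)$ gives $\|\rho\|\le0.9\|\rho\|$. So Rump's theorem applies to $B$.

Give the edge $(i,j)$ the weight $|H_{ij}|/12$. Taking $E=0$ shows that the product of the weights along any cycle is at most $1$.

Now consider a simple path from $i$ to $j\ne i$. Let $E$ have a single nonzero entry, in position $(j,i)$, of modulus $1/(5\sqrt{\bar\kappa})$ and with $E_{ji}H_{ji}\ge0$. Closing the path by this entry shows that its weight product is at most $30\sqrt{\bar\kappa}$.

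Let $\pi_i$ be the largest weight product of a walk starting at $i$, where the empty walk counts as $1$. These numbers have the required properties. □

## 4. Analysis of the algorithm

### 4.1. The two kinds of steps

**Lemma 4.** *If $z\in\mathcal N(2)$ and $\|r\|_\infty\le\theta$, then the short step produces $u,v$ with*
$$\|u\|_\infty,\|v\|_\infty\le1/50,\qquad\|u+v+uv-r\|_\infty\le\theta/10.$$

*Proof.* We use a norm $|\cdot|$ on $\mathbb R^n$ and constants $c_1,c_2,c_3\ge1$ such that
$$|ff'|\le\|f\|_\infty|f'|,\qquad |u(f)|,|v(f)|\le c_1|f|,\qquad \|f\|_\infty\le c_2|f|,\qquad |f|\le c_3\|f\|_\infty .$$
By Lemma 1, the Euclidean norm allows $(c_1,c_2,c_3)=(2\sqrt{\bar\kappa},1,\sqrt n)$. By Lemma 3, the norm $\max_i|f_i|/\pi_i$ allows $(13n,30\sqrt{\bar\kappa},1)$. For at least one of them, $c_1^2c_2c_3\theta\le1/100$.

On the ball $|\rho|\le2c_3\theta$ we then have $\|u(\rho)\|_\infty,\|v(\rho)\|_\infty\le1/(50c_1)$. Hence $\rho\mapsto r-u(\rho)v(\rho)$ has Lipschitz constant at most $1/25$ there, and it maps the ball into itself.

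After $k$ repetitions, the residual $u+v+uv-r$ is the difference of two consecutive iterates. Its $\infty$-norm is therefore at most $25^{-k}c_2c_3\theta$, which is at most $\theta/10$ for our choice of $k$. □

**Lemma 5.** *Suppose that an outer iteration starts in $\mathcal N(3/2)$. Its short steps stay in $\mathcal N(2)$, end in $\mathcal N(1.01)$, and together multiply $\mu$ by at most $0.51$. Its long step stays in $\mathcal N(3/2)$ while $t>0$ and multiplies $\mu$ by at most $1.11$. If $\bar t=0$, the long step ends at a solution of (1).*

*Proof.* The entries of each target differ by a factor of at most $3/2$. Consecutive targets differ, entry by entry, by a factor of at most $\exp(\theta/5)$.

Suppose that the current products are within a factor $\exp(\theta/4)$ of the previous target. Then $\|r\|_\infty\le\theta$. The new products are $xy(e+u+v+uv)$, so by Lemma 4 they are within the same factor of the new target. Along the segment, the ratio of any two products is at most $\frac32\exp(\theta/2)(51/49)^2<2$. The last target is $(\mu/2)e$. This proves the claims about short steps.

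In the long step, $h(t)\in V_z$, $h_0(t)=1$ and $h(1)=e$. So the parabola starts at $z$ and satisfies the linear equations. For $t>0$ in $[\bar t,1]$, definition (4) gives
$$\Big|\frac{h_i(t)}{t^{k_i}}-1\Big|=\Big|\sum_{j\in F:\,k_j\ne k_i}T_{ij}\big(t^{k_j-k_i}-1\big)\Big|\le(n+1)\sigma\le\frac1{20}. \tag{7}$$
Since $k_i+k_{n+i}=2$, each product is multiplied by $t^2$ times a number in $[0.95^2,1.05^2]$. The remaining claims follow. □

Let $z^k$ be the point after the short steps of outer iteration $k$, and let $\hat z^k$ be the point at the end of that iteration. By Lemma 5,
$$s(z^{k+1})\ge s(z^k)+\tfrac12,\qquad s(\hat z^{k+1})\ge s(\hat z^k)+\tfrac12,\qquad s(z^{k-1})\le s(\hat z^k)\le s(z^{k+1}). \tag{8}$$

### 4.2. Split points

Put $\delta=10^{-4}n^{-5}\bar\kappa^{-1/2}$. For $I\subset\{0,\dots,2n\}$, call a point $z\in\mathcal N(2)$ *$I$-split* if
$$\operatorname{dist}(h_I,V_z)\le\delta\|h\|\qquad\text{for all }h\in V_z.$$
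This property is unchanged when $I$ is replaced by its complement $I^c$.

**Lemma 6.** *Let $z\in\mathcal N(2)$.*

(a) *Let $f=\sum_l c_le_{I_l}$, where $z$ is $I_l$-split for every $l$, $\sum_l|c_l|\le4$ and $f_0=0$. Then $\operatorname{dist}(f,W_z)\le\delta':=1/(400\sqrt{\bar\kappa})$.*

(b) *Let $z$ be $I$-split, and let $T$ be a tableau of $V_z$ with entries of modulus at most $4n$. If exactly one of $i,j$ lies in $I$, then $|T_{ij}|<\sigma/2$.*

*Proof.* For (a), since $e\in V_z$, there is $g\in V_z$ with $\|g-f\|\le4\delta\sqrt{2n+1}$. The vector $g-g_0e$ lies in $W_z$. Its distance from $f$ is at most $8(2n+1)\delta\le\delta'$.

For (b), we may assume $i\in I$ and $j\notin I$. Let $h$ be column $j$ of $T$. Then $\|h\|\le8n^2$, and $h_I$ vanishes on $F$. Choose $g\in V_z$ with $\|g-h_I\|\le8n^2\delta$. Then $|g_l|\le8n^2\delta$ for $l\in F$, so
$$|g_i|=\Big|\sum_{l\in F}T_{il}g_l\Big|\le64n^4\delta.$$
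Hence $|T_{ij}|=|h_i|\le72n^4\delta<\sigma/2$. □

Let $C\ge0$ and $0<g\le1$. Call an interval $J\subset\mathbb R$ *$(C,g)$-regular* if there are $\alpha,b\in\mathbb R^{2n+1}$ with the following properties:

- $\alpha_0=b_0=0$, and $\alpha_i+\alpha_{n+i}=1$ for $1\le i\le n$;
- unequal entries of $\alpha$ differ by at least $g$;
- $|\log z_j-b_j+\alpha_js(z)|\le C$ for all $j$ and all $z\in\mathcal N(2)$ with $s(z)\in J$.

**Lemma 7.** *Let $J$ be $(C,g)$-regular, and let $I=\{j:\alpha_j\le\beta\}$ for some $\beta$. The values $s(z)\in J$ of the points $z\in\mathcal N(2)$ that are not $I$-split can be covered by $n+1$ intervals of length*
$$\ell=\big(2\log(1/\delta)+4C\big)/g.$$

*Proof.* We may assume that $I$ and $I^c$ are nonempty and that $\beta=\max_{j\in I}\alpha_j$. Diagonalize the quadratic form $\|h_I\|^2$ on $V_z$ in an orthonormal basis $h^1,\dots,h^{n+1}$. Write its eigenvalues as $\cos^2\varphi_k$, with $0\le\varphi_1\le\dots\le\varphi_{n+1}\le\pi/2$.

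The projection of $h^k_I$ onto $V_z$ is $\cos^2\varphi_k\,h^k$. The residuals are mutually orthogonal and have norms $\sin\varphi_k\cos\varphi_k$. So if $z$ is not $I$-split, then $\tau_k(z):=\tan\varphi_k$ lies in $(\delta,1/\delta)$ for some $k$.

By the Courant–Fischer theorem,
$$\tau_k(z)=\min_{\substack{U\subset V\\ \dim U=k}}\ \max_{0\ne p\in U}\frac{\|(p/z)_{I^c}\|}{\|(p/z)_I\|}.$$
Let $z,z'\in\mathcal N(2)$ have $s(z),s(z')\in J$ and $\Delta=s(z')-s(z)\ge0$. Then $z_j/z_j'\le\exp(\beta\Delta+2C)$ on $I$, and $z_j/z'_j\ge\exp((\beta+g)\Delta-2C)$ on $I^c$. Therefore
$$\tau_k(z')\ge\exp(g\Delta-4C)\,\tau_k(z).$$
If both values lie in $(\delta,1/\delta)$, then $\Delta\le\ell$. So each $k$ contributes one interval. □

**Lemma 8.** *If $J$ is $(C,g)$-regular, then the number of outer iterations $k$ with $s(z^k)\in J$ is $O\big(n(C+\log(2n\bar\kappa))/g\big)$.*

*Proof.* We distinguish two cases.

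*Case 1: some entry $\lambda$ of $\alpha$ is not in $\{0,\frac12,1\}$.* Put
$$f=e_{\{\alpha_j=\lambda\}}-e_{\{\alpha_j=1-\lambda\}}.$$
Then $f\ne0$, $f_0=0$ and $f_{n+i}=-f_i$. Moreover, $f$ is a signed sum of the indicator vectors of four sets of the form used in Lemma 7.

Suppose that some $z\in\mathcal N(2)$ is split for all four sets. By Lemma 6(a), there is $(u,v)\in W_z$ within distance $\delta'$ of $f$. Where $f_i\ne0$ we have $u_iv_i\le-1/2$. The positive products occur only where $f_i=0$, and their sum is at most $\delta'^2/2$. Now (5) gives $1/2\le4\bar\kappa\delta'^2$, which is false.

Thus every $z^k$ fails to be split for one of the four sets. By Lemma 7 and (8), at most $4(n+1)(2\ell+1)$ iterations have $s(z^k)\in J$.

*Case 2: all entries of $\alpha$ lie in $\{0,\frac12,1\}$.* Put $I_1=\{j:\alpha_j\le0\}$ and $I_2=\{j:\alpha_j\le\frac12\}$. Call a point *good* if it is split for both sets. We claim that $z^k$ and $\hat z^k$ are never both good.

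Let $z=z^k$ be good. Since $\alpha=\frac12(e_{I_1^c}+e_{I_2^c})$, Lemma 6(a) gives $(\tilde u,\tilde v)\in W_z$ within distance $\delta'$ of $\alpha$. Then $\|\tilde u+\tilde v-e\|\le\sqrt2\delta'$. By Lemma 1, $(u(e),v(e))$ is within distance $4\sqrt{\bar\kappa}\,\delta'<1/4$ of $\alpha$. So the rounding in the long step gives $k_j=2\alpha_j$.

Any two indices with different exponents are separated by $I_1$ or by $I_2$. Hence, by Lemma 6(b), the long step is available. If $\bar t=0$, it ends at a solution and the algorithm stops.

Otherwise
$$\hat T_{ij}=T_{ij}\,\bar t^{\,k_j}/h_i(\bar t)$$
is a tableau at $\hat z^k$. By (4) and (7), its entries have modulus at most $4n$. For the pair $(i,j)$ that attains the maximum in (4), we have $|\hat T_{ij}|\ge\sigma/1.05$. By Lemma 6(b), $\hat z^k$ is not good. This proves the claim.

By (8), all but the first and the last of the iterations with $s(z^k)\in J$ also have $s(\hat z^k)\in J$. By Lemma 7 and (8), each of the sequences $(z^k)$ and $(\hat z^k)$ contains at most $2(n+1)(2\ell+1)$ points that have $s\in J$ and are not good. So the number of iterations is at most $4(n+1)(2\ell+1)+2$. □

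## 5. Complexity of the algorithm

It remains to show that each arc of a competing method gives rise to few intervals. Their number will not depend on $n$.

**Lemma 9.** *The values of $s$ on an arc of degree $d$ in $\mathcal N(\Gamma)$ are covered by $O(d^2)$ intervals. Each of them either has length $O(d)$ or is $(C,\frac1{2d})$-regular with $C=O(d^2+\log(2n\Gamma\bar\kappa))$.*

*Proof.* Put $G=\frac1n\sum_iP_iP_{n+i}$. On $[0,1]$ we have
$$\mu=G/Q^2,\qquad G/\Gamma\le P_iP_{n+i}\le\Gamma G. \tag{9}$$
If $GQ$ is constant, so is $s$. Otherwise, divide $[0,1]$ into at most $3d$ intervals according to which complex root of $GQ$ is nearest. Fix one of these intervals. Let $t_0$ be the real part of its nearest root, and put $\rho=|t-t_0|$.

For a polynomial $P(t)=c\prod(t-\zeta)$ define
$$\widehat P(\rho)=|c|\prod\max\{\rho,|\zeta-t_0|\}.$$
Then $|P(t)|\le2^{\deg P}\widehat P(\rho)$. As a function of $\lambda=\log\rho$, the quantity $\log\widehat P$ is convex and piecewise linear, with integer slopes in $[0,\deg P]$.

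Every root $\zeta$ of $GQ$ satisfies $|t-\zeta|\ge\rho$, and hence also $|\zeta-t_0|\le2|t-\zeta|$. So
$$\log G=\log\widehat G+O(d),\qquad \log Q=\log\widehat Q+O(d).$$
Subdivide further at $t_0$ and at the points $t_0\pm|\zeta-t_0|$. This gives $O(d^2)$ subintervals in total. On each of them $\widehat G$ and $\widehat Q$ are monomials, so
$$s=-\nu\lambda+\mathrm{const}+O(d)\qquad\text{with an integer }|\nu|\le2d. \tag{10}$$

Let $\rho$ range over $[\rho_1,\rho_2]$ on the subinterval. If $\rho_1=0$, then $\nu=0$, because $GQ$ has no root in $[0,1]$. If $\nu=0$ or $\rho_2\le4\rho_1$, then $s$ varies by $O(d)$. Assume from now on that neither holds.

For each $\rho\in[\rho_1,\rho_2]$, one of $[\rho/2,\rho]$ and $[\rho,2\rho]$ lies in $[\rho_1,\rho_2]$. Consider the corresponding interval of parameters $t'$. For any $\zeta\in\mathbb C$, the mean of
$$\log\frac{|t'-\zeta|}{\max\{\rho,|\zeta-t_0|\}}$$
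over this interval is at least $-1-\log16$. Indeed, if $|\zeta-t_0|\ge4\rho$, the ratio is at least $1/2$. Otherwise we use that the mean of $\log|t'-\zeta|$ over an interval of length at least $\rho/2$ is at least $\log(\rho/4)-1$.

Summing over the roots of $P_iP_{n+i}$ and using (9), we obtain $\widehat P_i\widehat P_{n+i}\le2^{O(d)}\Gamma\widehat G$. Write $\approx$ for equality up to $O(d+\log\Gamma)$. Together with (9) and $P_j\le2^d\widehat P_j$, this bound gives
$$\log\widehat P_i+\log\widehat P_{n+i}\approx\log\widehat G,\qquad\log P_i\approx\log\widehat P_i .$$

The two terms in the first sum are convex in $\lambda$, and $\log\widehat G$ is affine. Hence each term is within $O(d+\log\Gamma)$ of its chord. It is then also within $O(d+\log\Gamma)$ of a supporting line at the midpoint, because the chord minus this line is affine, nonnegative, and small at the midpoint. This line can be chosen with integer slope. Thus
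$$\log x_i\approx\nu_i\lambda+\mathrm{const}\qquad\text{with integers }|\nu_i|\le d.$$

Put $\alpha_i=\nu_i/\nu$ and $\alpha_{n+i}=1-\alpha_i$. These numbers lie in $\frac1\nu\mathbb Z$. By (10) and $\log x_i+\log y_i\approx-s$, there are constants $b_j$ such that
$$\log z_j=b_j-\alpha_js+O(d^2+\log\Gamma)$$
on the subinterval. Finally, Lemma 2 with $\Lambda=\max\{2,\Gamma\}^2$ transfers this estimate to every point of $\mathcal N(2)$ with the same value of $s$. The additional error is $O(\log(2n\Gamma\bar\kappa))$. □

### 5.1. Total iteration bound

**Theorem 1.** *Let $(M,N)$ be $P_*(\kappa)$, let $z^0\in\mathcal N(3/2)$, and let $0<\epsilon<\mu(z^0)$. The algorithm of Figure 1 stays in $\mathcal N(2)$, except that its last point may be an exact solution. It reaches $\mu\le\epsilon$ after $O\big(\omega\log(2\mu(z^0)/\epsilon)\big)$ steps. If a $(K,d,\Gamma)$-path exists, then the number of steps is also*
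$$O\big(K\,d^5\,n\,\omega\log(2n\Gamma\bar\kappa)\big).$$
*Each step takes $O(n^3\log 2n+n^2\log\bar\kappa)$ arithmetic operations, comparisons and square roots.*

*Proof.* An outer iteration has $O(\omega)$ steps, so the first two claims follow from Lemma 5. The cost of a step follows from Section 2.

Along a $(K,d,\Gamma)$-path, $s$ takes every value in $[s(z^0),\log(1/\epsilon)]$. All but at most two of the numbers $s(z^k)$ lie in this interval. By Lemma 9, it is covered by $O(Kd^2)$ intervals. By (8), an interval of length $O(d)$ contains $O(d)$ of the numbers $s(z^k)$. By Lemma 8, a regular one contains $O\big(nd(d^2+\log(2n\Gamma\bar\kappa))\big)$ of them. Summing over the intervals and multiplying by $O(\omega)$ gives the bound. □

**Corollary 1.** *Under the assumptions of Theorem 1, suppose that a method reaches $\mu(z)\le\epsilon$ from $z^0$ in $K$ straight, strictly feasible steps. Suppose that along each step*
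$$\sum_i\psi_M\big(\sqrt{x_iy_i/\mu}\big)\le\Psi_0$$
*for some barrier parameter $\mu>0$ and some parameters $m,p_1,\dots,p_m$, all of which may change from step to step. Then the algorithm of Figure 1 takes $O\big(Kn\omega(\Psi_0+\log(2n\bar\kappa))\big)$ steps. If $a\ge1$ in every step, it takes $O\big(Kn\omega\log(n\bar\kappa(\Psi_0+3))\big)$ steps.*

*Proof.* From $t^{-p}-1\ge-p\log t$ we get $\psi_M(t)\ge2(t^2-1-\log t^2)\ge0$. So $\psi_M(t)\le\Psi_0$ implies
$$\exp(-1-\Psi_0/2)\le t^2\le\Psi_0+2,$$
and we may take $\log\Gamma=O(1+\Psi_0)$.

If $a\ge1$, then $(t^{-a}-1)/a\ge1/t-1$. Hence $\psi_M(t)\ge1/t-3$ for $t\le1$, and we may take $\Gamma=(\Psi_0+3)^3$. In both cases apply Theorem 1 with $d=1$. □

The steps analyzed in [3] satisfy this hypothesis, with $\Psi_0=O(n)$ for large updates. The same argument applies to any other kernel function, with $\Gamma$ determined by its sublevel set.

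**Remark 1.** For rational input, the algorithm can be run with polynomial bit complexity per step, after three changes.

- Replace $\theta$ by a rational number in $[\theta/2,\theta]$.
- After each short step, round the coordinates of $z-z^0$ in a fixed rational basis of $W$, so that each $z_j$ changes by a relative amount of at most $\theta/100$. The invariant in Lemma 5 is preserved.
- In the long step, put $t'=\min\{1,\max\{\bar t,\frac12\sqrt{\epsilon/\mu}\}\}$ and stop at a rational $t\le1$ in $[t',1.1t']$. Then either the algorithm stops, or the entry used in Lemma 8 has modulus at least $\sigma/(1.21\cdot1.05)>\sigma/2$.

By Lemma 2, all $|\log z_j|$ remain polynomial in the input length, so polynomially many bits suffice.

## 6. Hard test problems

We now show that the factor $\sqrt{\bar\kappa}$ cannot be replaced by a smaller power. The construction uses the familiar fact that repeated folding creates exponentially many oscillations (see, e.g., [14]). In our problems the oscillations can be switched off, but only if the complementarity products encode a satisfying assignment of a given formula.

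Take a 3-CNF formula with $m$ clauses and $m$ variables; equality of these numbers can be arranged by padding. Let $D\ge2$ be an integer and let $\Gamma\ge4$ be a power of $4$. Put
$$n=3m+D+2,\quad U=10(m+D)\sqrt\Gamma,\quad A=2^DU,\quad\kappa=n(34mA)^2,\quad\epsilon=\frac1{4\Gamma}.$$
Each index $i$ has one equation $x_i-y_i=f_i$, where $f_i$ is affine in the variables of earlier indices. Table 1 lists the equations and names some quantities.

TABLE 1. The test problem.

| Index | $f_i$ | Named quantities |
|---|---|---|
| clock | $0$ | $c=x_i$ |
| choice $j=1,\dots,m$ | $0$ | $b_j=x_i$ |
| tent | $A(2c-1)$ | $P=A-x_i-y_i$ |
| variable $j=1,\dots,m$ | $20A(b_j-c)$ | the positive literal has value $x_i$, the negative literal has value $y_i$ |
| each clause | $P$ minus the values of its three literals | $a_0$ is the sum of $x_i$ over all clauses |
| fold $k=1,\dots,D$ | $a_{k-1}-2^{-k}A$ | $a_k=x_i+y_i$ |

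The system is triangular, so the products $w=xy>0$ determine a unique positive feasible point. With $o_i=\min\{x_i,y_i\}$ we have
$$x_i=\max\{f_i,0\}+o_i,\qquad o_i\le\sqrt{w_i},\qquad x_i+y_i=|f_i|+2o_i=\sqrt{f_i^2+4w_i}. \tag{11}$$

For $z^0$, take $c=b_j=1$ and choose the remaining $o_i$ successively so that $w_i^0\in[0.99,1.01]$. Dyadic numbers with $O(\log A)$ bits suffice, and $z^0\in\mathcal N(3/2)$.

**Lemma 10.** *The test problem is $P_*(\kappa)$.*

*Proof.* Let $(\xi,\eta)\in W$ and $p=\max\{0,\max_i\xi_i\eta_i\}$. Then
$$|\xi_i|+|\eta_i|\le|\xi_i-\eta_i|+2\sqrt p .$$
At the clock and choice indices, $|\xi_i|\le\sqrt p$. Going down Table 1, the quantity $|\xi_i|+|\eta_i|$ is at most $(2A+2)\sqrt p$ at the tent, $(40A+2)\sqrt p$ at the variables, $132A\sqrt p$ at the clauses, and $134mA\sqrt p$ at the folds. So the left side of (2) is at most $n(67mA)^2p\le4\kappa p$. □

**Lemma 11.** *If the formula is unsatisfiable, then every $(K,d,\Gamma)$-path has $Kd\ge2^D-2$.*

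*Proof.* The path starts with $c=1$ and ends with $c^2\le\Gamma\epsilon=1/4$. So it has a part on which $c$ goes from $1$ to $1/2$ while staying in $[1/2,1]$. On this part all products are at most $\Gamma$.

When $c=1$ we have $P\le0$. By (11), $a_0\le m\sqrt\Gamma<U$.

When $c=1/2$ we have $P\ge A-2\sqrt\Gamma$. Declare variable $j$ true if $b_j\ge c$. Some clause is then false, and each of its literals has value at most $\sqrt\Gamma$. Hence $a_0\ge A-5\sqrt\Gamma>A-U$.

It follows that $a_0$ passes successively through the values $jU$ for $j=1,\dots,2^D-1$. The exact recursion $a_k=|a_{k-1}-2^{-k}A|$ sends $a_0=jU$ to $a_D=0$ for odd $j$, and to $a_D=U$ for even $j$. By (11), the actual value of $a_D$ differs from this by at most $2D\sqrt\Gamma<U/2$.

So $a_D-U/2$ changes sign at least $2^D-2$ times. On one arc, this function either vanishes identically or has at most $d$ zeros. □

**Lemma 12.** *If the formula is satisfiable, then there is a $(K,1,2)$-path with $K=O(n^2\log A)$.*

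*Proof.* Fix a satisfying assignment. Let $c$ decrease from $1$ to $c_1=\sqrt\epsilon/2\ge1/A$, and put $\chi=\min\{c,1-c\}$. Set $b_j=c+\chi/10$ for true variables and $b_j=c-\chi/10$ for false ones. At all later indices set $w_i=w_i^0c^2$.

All products lie in $[0.81c^2,1.21c^2]$. So this defines a curve in $\mathcal N(3/2)$ from $z^0$ to a point with $\mu\le\epsilon$.

We bound the lengths $\ell_i=\int(|d\log x_i|+|d\log y_i|)$ along this curve. Differentiating $x_i-y_i=f_i$ and $x_iy_i=w_i$, and using $x_i+y_i\ge\max\{|f_i|,c\}$ and $o_i\le2c$, we get
$$\ell_i\le2\int\frac{|df_i|}{\max\{|f_i|,c\}}+O(\log A),\qquad\int\frac{|do_i|}{c}\le2\ell_i. \tag{12}$$
A function $\phi$ with at most two monotone pieces and $|\phi|\le2A$ satisfies
$$\int\frac{|d\phi|}{\max\{|\phi|,c_1\}}=O(\log A).$$
This gives $\ell_i=O(\log A)$ at the clock, choice, tent and variable indices.

A clause with $k\ge1$ true literals has $f_i=-2A(k-1)\chi-o$, where $o$ is a sum of five earlier quantities $o_l$. Both terms are nonpositive, so $|f_i|\ge2A(k-1)\chi$. Hence (12) gives $\ell_i=O(\log A)$ here too. Moreover $x_i=o_i$ at the clauses, and therefore $\int|da_0|/c=O(m\log A)$.

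By (11), $|da_k|\le|da_{k-1}|+3|dc|$. So (12) gives $\ell_i=O(n\log A)$ at every fold. Altogether $\sum_i\ell_i=O(n^2\log A)$.

Cut the curve into pieces of total length at most $1/20$, and replace each piece by its chord. On the chords, the ratio of any two products is at most $\frac32\exp(1/5)<2$. □

For a rational input $(M,N,q,\kappa,z^0,\epsilon)$ satisfying the assumptions of Theorem 1, let $L$ be its binary length. Let $K^*$ be the least $K$ for which a $(K,1,2)$-path exists.

**Theorem 2.** *Fix $\beta\ge1$ and $0<\gamma<1/2$. Unless $\mathrm P=\mathrm{NP}$, no deterministic algorithm has both of the following properties on all such inputs:*

(a) *it outputs, arc by arc, a $(K,d,\Gamma)$-path with $d,\Gamma\le L^\beta$, producing the first $k$ arcs in time polynomial in $L$ and $k$;*

(b) *$K\le L^\beta(1+\kappa)^{1/2-\gamma}K^*$.*

*Proof.* Fix a constant $C$ with $2\gamma C>9\beta+10$. Given a formula, build the test problem with $D=\lceil C\log_2m\rceil$ and with $\Gamma$ the least power of $4$ that is at least $m^{3\beta}$. This takes polynomial time. For all large $m$ we have $L\le m^3$ and $1+\kappa\le m^{3\beta+6}4^D$.

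If the formula is satisfiable, then $K^*\le m^3$ by Lemma 12. By (b),
$$K\le K_0:=m^{6\beta+9}\,2^{(1-2\gamma)D}.$$
If it is unsatisfiable, then (a) and Lemma 11 give
$$K\ge(2^D-2)\,m^{-3\beta}>K_0.$$
The number $K_0$ is bounded by a polynomial in $m$. So running the algorithm for at most $K_0+1$ arcs decides satisfiability in polynomial time. □

By Theorem 1 and Remark 1, properties (a) and (b) are attained with $\gamma=0$ and a suitable $\beta$.

## 7. Concluding remarks

On every $P_*(\kappa)$-HLCP with a well-centered feasible start, no choice of kernel function, parameters or step sizes gains more than a factor $O(n\omega\log(2n\Gamma\bar\kappa))$ over the algorithm of Figure 1, provided that its steps stay in $\mathcal N(\Gamma)$. The same holds for higher-order and arc-search methods of fixed degree. Unless $\mathrm P=\mathrm{NP}$, the exponent $1/2$ of $\kappa$ is optimal among methods with polynomial time per step in neighborhoods of polynomial width.

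The comparison covers feasible steps only. It therefore does not cover unequal step sizes for $x$ and $y$, as in the experiments of [3], when these leave the affine space. The lower bound is measured against the best polygonal path, and we have not shown that a kernel method can trace that path. Finally, the constants and the powers of $n$ and $d$ have not been optimized, and we make no claim about practical performance.
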